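# Hardness of Approximation for the Geometric Unique Coverage Problem on Unit Cubes in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given points and axis-parallel unit cubes in $\mathbb{R}^3$, the unique unit-cube coverage problem asks for a subset of the cubes such that as many points as possible lie in exactly one chosen cube. Ito et al. (2016) gave a polynomial-time approximation scheme for the planar version. We show that their result does not extend to three dimensions unless P = NP. For some constant $\varepsilon_0>0$, approximation within $1+\varepsilon_0$ is NP-hard, even if all the cubes are arbitrarily close to one cube and no point lies in three of them. The same holds for set cover and maximum coverage on unit cubes in $\mathbb{R}^3$, for which only NP-hardness was known. Without the closeness condition, all three results extend to translates of any fixed full-dimensional convex polytope with rational vertices, in any dimension at least three.

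## 1. Introduction

Consider a finite set $\mathcal P$ of points and a finite set $\mathcal D$ of closed axis-parallel unit cubes in $\mathbb R^3$. A subset $\mathcal C\subseteq\mathcal D$ *uniquely covers* a point if the point lies in exactly one member of $\mathcal C$. The *unique unit-cube coverage problem* on $\langle\mathcal P,\mathcal D\rangle$ is to maximize the number of uniquely covered points of $\mathcal P$.

We treat two related problems along with it. In *set cover*, we seek a smallest subset of $\mathcal D$ that covers $\mathcal P$. In *maximum coverage*, we are also given an integer $\kappa$, and we seek at most $\kappa$ members of $\mathcal D$ that cover as many points as possible. All three problems also make sense when $\mathcal D$ consists of translates of a fixed convex polytope. Approximation ratios are always written as numbers at least one.

### 1.1. Past work and motivation

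Unique coverage on general set systems is due to Demaine et al. [12], who gave a logarithmic approximation. Erlebach and van Leeuwen [16] introduced the geometric versions as a model of interference between base stations. Ito et al. [18] obtained a polynomial-time approximation scheme (PTAS) for unit squares, and Chan and Hu [8] later gave another one.

The scheme of Ito et al. first applies the shifting strategy and then solves each strip of constant height exactly. The second step works because a solution can be taken apart one square at a time, with each removal influencing only a constant number of other squares. The shifting strategy works in every fixed dimension. It is therefore natural to ask whether the second step, or some approximate substitute for it, exists for unit cubes. To our knowledge, this question has not been considered.

The literature on the two related problems does not settle it. For translates of a planar convex set, local search gives a PTAS for set cover [20] and for maximum coverage [9]. In $\mathbb R^3$, set cover has a constant-factor approximation for unit cubes [11], and more generally for translates of a polytope [19]. Chan and Grant [6] proved APX-hardness for unit balls and for cubes of nearly equal sizes, but not for cubes of equal size. The recent tables of Bhore, Chan and Manurangsi [3, Tables 1 and 2] list both problems as APX-hard for unit hypercubes in $\mathbb R^4$. For unit cubes in $\mathbb R^3$, they list neither a PTAS nor APX-hardness.

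### 1.2. Contribution of the paper

We show that none of the three problems has a PTAS on unit cubes in $\mathbb R^3$ unless P = NP. Our instances are small perturbations of a single cube, so the shifting strategy has nothing to cut. We then show that changing the shape does not help: the hardness holds for translates of every full-dimensional rational convex polytope in dimension at least three. For set cover and maximum coverage by translates of such a polytope, the existence of a PTAS thus depends only on the dimension, assuming P ≠ NP.

The geometric observation is that, in three dimensions, a staircase of translates can be linked back to itself along an arbitrary increasing map, and even along two such maps at once. This encodes any graph whose edges are given by two increasing maps.

We then need vertex cover to be hard to approximate on these graphs. The closest published result we know is by Bonnet, Dumas and Duron [4], who proved inapproximability of independent set on graphs of bounded twin-width under the Exponential Time Hypothesis. That statement does not supply the graphs we need, so we prove the required lemma in full. We use standard tools for probabilistically checkable proofs and the monotone expanders of Bourgain and Yehudayoff [5].

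## 2. Main result

Our main theorem is the following.

**Theorem 2.1.** *There is a constant $\varepsilon_0>0$ such that unique coverage, set cover and maximum coverage on axis-parallel unit cubes in $\mathbb R^3$ are NP-hard to approximate within $1+\varepsilon_0$. For every fixed rational $\eta\in(0,1/3]$, this remains true under the following restrictions:*

(i) *every cube is $[0,1]^3+u$ for some $u$ with $\|u\|_\infty\le\eta$;*

(ii) *every point is within $\ell_\infty$-distance $\eta$ of $(0,0,0)$ or of $(1,1,1)$; and*

(iii) *every point lies in at most two cubes, and every cube contains at most seven points.*

Section 2.2 shows that it suffices to represent a hard family of graphs by cubes. Section 3 describes such a family and its representation.

### 2.1. Preliminaries

Graphs are simple, and $\mathsf{vc}(H)$ is the minimum size of a vertex cover of $H$. Let $H^{(j)}$ be obtained from $H$ by subdividing every edge with $j$ new vertices. Subdividing one edge twice raises $\mathsf{vc}$ by exactly one. Hence, for even $j$,

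$$\mathsf{vc}(H^{(j)})=\mathsf{vc}(H)+\tfrac j2\,|E(H)|. \tag{1}$$

A family of graphs, possibly supplied with additional data, is *$\delta$-hard* if it is NP-hard, given a member $H$ and an integer $\kappa$, to distinguish $\mathsf{vc}(H)\le\kappa$ from $\mathsf{vc}(H)\ge\kappa+\delta|V(H)|$.

Let $K$ be a full-dimensional convex polytope with rational vertices. A *representation* of $H$ by translates of $K$ consists of the following rational data:

- a translate $S_v$ of $K$ for each vertex $v$;
- an *edge point* for each edge $uv$, lying in $S_u$ and $S_v$ and in no other $S_w$; and
- a *private point* for each vertex $v$, lying in $S_v$ and in no other $S_w$.

Since the translates are closed, a short initial piece of any segment from the private point into $S_v$ is also private. Thus, we can compute further private points, as close to the first one as we wish, in polynomial time.

### 2.2. Reducing the problem to the representation of graphs

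**Lemma 2.2.** *Consider a $\delta$-hard family of graphs whose degrees are between $1$ and $4$, and let $j\in\{2,4\}$. Suppose that a representation of $H^{(j)}$ by translates of $K$ can be computed in polynomial time for every member $H$. Then, the three problems on translates of $K$ are NP-hard to approximate within $1+\delta/21$, even if every point lies in at most two translates and every translate contains at most seven points.*

**Proof.** Let $n=|V(H)|$ and $H'=H^{(j)}$. The number $M$ of edges of $H'$ is at most $10n$. For $T\subseteq V(H')$, let $\mathsf{cov}(T)$ be the number of edges having an end in $T$. Adding one end of each uncovered edge to $T$ shows that

$$\mathsf{vc}(H')\le |T|+M-\mathsf{cov}(T). \tag{2}$$

For unique coverage, we take all edge points, together with $\deg(v)-1$ private points for each vertex $v$ of $H'$. Each translate then contains at most seven points. Suppose that $M_1$ edges have exactly one end in $T$ and $M_2$ edges have both ends in $T$. The translates indexed by $T$ uniquely cover

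$$M_1+\sum_{v\in T}(\deg(v)-1)=2M_1+2M_2-|T|=2\,\mathsf{cov}(T)-|T|$$

points. By Eq. (2) and $\mathsf{cov}(T)\le M$, this is at most $2M-\mathsf{vc}(H')$. A minimum vertex cover attains this bound.

For the other two problems, we take only the edge points. The optimum of set cover is $\mathsf{vc}(H')$. For maximum coverage, we allow $\kappa'=\kappa+\frac j2|E(H)|$ translates, where we may assume $\kappa\ge0$. The optimum is $M$ if $\mathsf{vc}(H')\le\kappa'$. By Eq. (2), it is at most $M-\delta n$ if $\mathsf{vc}(H')\ge\kappa'+\delta n$.

By Eq. (1), in each problem the two cases for $H$ give optimal values separated by a gap of $\delta n$ at a known threshold. All optimal values are at most $20n$. Thus, a $(1+\delta/21)$-approximation has additive error less than $\delta n$ and distinguishes the cases. □

## 3. Construction for unit cubes

In this section, we state the key lemma, Lemma 3.1, and derive Theorem 2.1 from it. The key lemma is proved in Section 4.

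### 3.1. Basic idea of our construction

Near a corner, slightly displaced cubes look like octants. We arrange them in three staircases, any two of which are linked through one coordinate. The first and second staircases share the $y$-coordinate, the second and third share $z$, and the third and first share $x$. Each link preserves the order of the cubes. However, a trip around the three links need not return to its starting cube, and we can prescribe any increasing map as its effect. The opposite corner of the cubes carries a second map.

Chan and Grant [6] also use two opposite corners, for nearly equal rectangles. A cyclic sharing of coordinates among three groups of boxes appears in a running-time lower bound of Chan, He and Yu [7].

### 3.2. Layouts and the key lemma

A partial map $m$ between linearly ordered sets is *increasing* if $i<j$ implies $m(i)<m(j)$ on its domain. A *$q$-layout* of a graph $H$ consists of a linear order on $V(H)$ and increasing partial maps $m_1,\dots,m_q$ on $V(H)$, such that the pairs $\{i,m_j(i)\}$ list the edges of $H$, each exactly once. Such a graph has maximum degree at most $2q$. Restrictions of increasing maps are increasing, so loops and repeated edges can always be removed from a list of this kind. Products of ordered sets are ordered lexicographically.

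An increasing partial map is determined by its domain and its image. Hence, up to isomorphism, at most $4^{qn}$ graphs on $n$ vertices have a $q$-layout, while there are $n^{\Omega(n)}$ cubic graphs for even $n$. The following lemma therefore cannot be obtained by subdividing the edges of an arbitrary cubic graph a constant number of times.

**Lemma 3.1.** *There are constants $q$ and $\delta>0$ such that the graphs supplied with a $q$-layout form a $\delta$-hard family.*

We reduce $q$ to two by a variant of Kannan's unraveling construction (see [15]).

**Lemma 3.2.** *For some $\delta'>0$, the graphs without isolated vertices that are supplied with a $2$-layout form a $\delta'$-hard family.*

**Proof.** Let $H$ have a $q$-layout $m_1,\dots,m_q$, where we may assume $q\ge2$. Define $H'$ on $\{1,\dots,2q-1\}\times V(H)$ by the two increasing partial maps

$$(t,v)\mapsto(t+1,v),\qquad (2j-1,v)\mapsto(2j-1,m_j(v)).$$

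Each vertex $v$ becomes a path on $2q-1$ vertices, and the original edges are attached at odd positions.

A vertex cover of $H'$ uses at least $q-1$ vertices of each path. It uses exactly $q-1$ only if it uses precisely the even positions. Hence, the vertices whose paths contribute at least $q$ form a vertex cover of $H$. Conversely, given a vertex cover $T$ of $H$, we cover $H'$ by taking the odd positions for $v\in T$ and the even positions for $v\notin T$. Thus, $\mathsf{vc}(H')=\mathsf{vc}(H)+(q-1)|V(H)|$, and we may take $\delta'=\delta/(2q-1)$. □

### 3.3. One increasing map

A vector $u\in\mathbb R^3$ *dominates* $p$ if $u\ge p$ in every coordinate. We write $u\wedge u'$ for the coordinatewise minimum.

Let $I=\{-n,\dots,n\}$ and $L=2n+1$, so that $L+i>n$ for all $i\in I$. For an increasing partial map $m$ on $I$, let $U(m)$ consist of the vectors

$$a_i=(i,\ i,\ -i)\qquad(i\in I),$$

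$$b_i=(-L-i,\ i,\ L+i),\qquad c_i=(m(i),\ -L-i,\ L+i)\qquad(i\in\operatorname{dom}m).$$

**Lemma 3.3.** *No vector of $U(m)$ dominates another. For $i\in\operatorname{dom}m$, each of $a_i\wedge b_i$, $\ b_i\wedge c_i$ and $c_i\wedge a_{m(i)}$ is dominated only by the two vectors of $U(m)$ that define it.*

**Proof.** Within each of the three families, one coordinate strictly increases with the index and another strictly decreases. Compared with any $b_k$, a vector $a_i$ has a larger first and a smaller third coordinate. Compared with any $c_k$, it has a larger second and a smaller third coordinate. Finally, $b_i$ has a larger second and a smaller first coordinate than $c_k$. This proves the first claim.

For the second claim, the table gives necessary conditions for domination.

| Vector | by $a_k$ | by $b_k$ | by $c_k$ |
|---|---|---|---|
| $a_i\wedge b_i=(-L-i,\ i,\ -i)$ | $k\ge i$, $k\le i$ | $k\le i$, $k\ge i$ | fails in coordinate 2 |
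| $b_i\wedge c_i=(-L-i,\ -L-i,\ L+i)$ | fails in coordinate 3 | $k\le i$, $k\ge i$ | $k\le i$, $k\ge i$ |
| $c_i\wedge a_{m(i)}=(m(i),\ -L-i,\ -m(i))$ | $k\ge m(i)$, $k\le m(i)$ | fails in coordinate 1 | $m(k)\ge m(i)$, $k\le i$ |

The last entry forces $k=i$ because $m$ is increasing. □

Let $Q(m)$ consist of $U(m)$ and all the minima in Lemma 3.3. Every coordinate of a vector in $Q(m)$ has absolute value at most $3n+1$, and every third coordinate is at least $-n$.

### 3.4. Two increasing maps

**Lemma 3.4.** *Given a graph $H$ with a $2$-layout and a rational $\eta\in(0,1/3]$, we can compute in polynomial time a representation of $H^{(2)}$ by unit cubes that satisfies* (i) *and* (ii) *of Theorem 2.1 with $\eta/2$ in place of $\eta$.*

**Proof.** Let $V(H)=\{1,\dots,n\}$, with maps $m_1,m_2$. Put $\lambda=\eta/(6n+2)$ and $S(u)=[0,1]^3+\lambda u$. If $\|u\|_\infty,\|p\|_\infty\le3n+1$, then

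$$(1,1,1)+\lambda p\in S(u)\iff u\ge p,\qquad -\lambda p\in S(u)\iff -u\ge p. \tag{3}$$

The map $\bar m(i)=-m_2(-i)$ is increasing. Write $b_i,c_i$ for the vectors of $U(m_1)$, and $\bar b_i,\bar c_i$ for those of $U(\bar m)$. Note that $-a_{-i}=a_i$. We represent vertex $i$ by $S(a_i)$. We represent the subdivided edges $\{i,m_1(i)\}$ and $\{i,m_2(i)\}$, respectively, by the paths

$$S(a_i),\ S(b_i),\ S(c_i),\ S(a_{m_1(i)})\qquad\text{and}\qquad S(a_i),\ S(-\bar b_{-i}),\ S(-\bar c_{-i}),\ S(a_{m_2(i)}).$$

For the original vertices and the paths of the first kind, we use the corresponding points $(1,1,1)+\lambda p$ with $p\in Q(m_1)$. For the edges and inner vertices of the paths of the second kind, we use the corresponding points $-\lambda p$ with $p\in Q(\bar m)$.

By Lemma 3.3 and Eq. (3), each point has the required incidences with the cubes $S(a_i)$ and with the inner cubes of its own kind. It lies in no inner cube of the other kind. Indeed, the vectors $-b_k,-c_k,-\bar b_k,-\bar c_k$ have third coordinate less than $-n$, so they dominate no vector of $Q(m_1)\cup Q(\bar m)$. □

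Theorem 2.1 now follows from Lemmas 2.2, 3.2 and 3.4, if we choose the additional private points within distance $\eta/2$ of the given ones.

## 4. Proof of the key lemma

We prove Lemma 3.1 in three steps.

- We encode a coloring problem by tables on $\mathbb Z^k$. Each test reads a constant number of entries, at fixed offsets from a base point. Translations preserve the lexicographic order, so these accesses are increasing maps.
- We give each kind of test its own copy of the tables, and connect the copies by monotone expanders.
- We turn the resulting constraints into a vertex cover instance.

The ingredients are low-degree extensions [1], robust composition [2, 14], the subcube scheme for private information retrieval [10], expander replacement [21], and the conflict graph of Feige et al. [17]. We combine them so that every access preserves order.

### 4.1. Known results

We use the following three theorems.

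**Theorem 4.1** (Petrank [22]). *There is $\delta_0>0$ such that it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic.*

We call these *yes-instances* and *no-instances*, respectively.

**Theorem 4.2** (assignment testers [2, 13, 14]). *There are constants $r$ and $\gamma>0$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $\Phi$ with input variables $X$, it outputs a set $Y$ of new Boolean variables and a nonempty list $C$ of constraints, each on at most $r$ variables of $X\cup Y$, such that:*

(a) *every input accepted by $\Phi$ extends to an assignment satisfying all of $C$; and*

(b) *if an input differs from every accepted input in at least $|X|/24$ positions, then each of its extensions violates at least $\gamma|C|$ constraints.*

**Theorem 4.3** (Bourgain and Yehudayoff [5]). *There are constants $q_0$ and $\beta>0$ such that, for every $s$, we can construct in time polynomial in $s$ a graph on $\{1,\dots,s\}$, with a $q_0$-layout in the natural order, in which at least $\beta|A|$ edges leave every set $A$ with $|A|\le s/2$.*

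The expanders in [5] are bipartite, and are obtained by discretizing a fixed finite family of maps of an interval into $s$ pieces. Identifying the two sides gives the statement above. For any finite number of small values of $s$, a path may be used instead.

### 4.2. Tests at fixed offsets

#### 4.2.1. Reading colors along lines

Let $G=(V,E)$ be an instance of Theorem 4.1, with $n=|V|$ sufficiently large. Fix an order on $E$ and an orientation of each edge. Put

$$h=\lceil\log_2n\rceil,\qquad \mu=\lceil\log_2n/\log_2h\rceil,\qquad d=\mu h,$$

and choose a prime $p$ with $2d<p\le4d$. Since $h^\mu\ge n$, we can assign distinct vectors $s_v\in\{0,\dots,h-1\}^\mu$ to the vertices. In $\mathbb Z^{\mu+2}$, let $\sigma_v=(0,1,s_v)$ and $\mathbf e_0=(1,0,\dots,0)$.

Let $\chi:\mathbb F_p\to\{0,1\}$ be the indicator of the nonzero squares. For a polynomial $R\in\mathbb F_p[t]$ of degree at most $d$, let

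$$\mathsf{enc}(R)=\big(\chi(R(t)+\alpha)\big)_{0\le t,\alpha<p},$$

and let $\mathsf{top}(R)$ be the coefficient of $t^d$, which may be zero.

Distinct polynomials have encodings at Hamming distance more than $p^2/6$. To see this, note that they differ at more than $p/2$ values of $t$. For $b\ne b'$ in $\mathbb F_p$, the standard identity $\sum_\alpha\left(\frac{\alpha+b}p\right)\left(\frac{\alpha+b'}p\right)=-1$ for Legendre symbols has $p-2$ nonzero terms. Hence $(p-1)/2\ge p/3$ of its terms equal $-1$, and at each of them $\chi(\alpha+b)\ne\chi(\alpha+b')$.

Let $\Phi$ be a circuit on $2p^2$ bits that accepts exactly the pairs $(\mathsf{enc}(R),\mathsf{enc}(R'))$ for which $\mathsf{top}(R)$ and $\mathsf{top}(R')$ are distinct elements of $\{0,1,2\}$. It can be constructed in time $p^{O(1)}$: it recovers each value $R(t)$ and $R'(t)$ by trying all $p$ candidates, and then interpolates.

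For a table $f:\mathbb Z^{\mu+2}\to\{0,1\}$, a base point $z\in\mathbb Z^{\mu+2}$ and an edge $e=uv$, define

$$W_f(v,z)=\big(f(z+t\sigma_v+\alpha\mathbf e_0)\big)_{0\le t,\alpha<p},\qquad W_f(e,z)=\big(W_f(u,z),W_f(v,z)\big).$$

**Lemma 4.4.** *The following* (a) *and* (b) *hold.*

(a) *For a yes-instance, there is a table $f$ such that $\Phi$ accepts $W_f(e,z)$ for all $e$ and $z$.*

(b) *For a no-instance, every $f$ and every $z$, there are at least $\delta_0|E|$ edges $e$ such that $W_f(e,z)$ differs from every accepted input in at least $p^2/12$ positions.*

**Proof.** (a) Let $a:V\to\{0,1,2\}$ be a proper coloring. Interpolation gives a polynomial $P$ over $\mathbb F_p$ in $\mu$ variables, of degree less than $h$ in each, with $P(s_v)=a(v)$ for all $v$. Multiply each monomial by a suitable power of a new variable $\xi_1$ to obtain a homogeneous polynomial $P^*(\xi_1,\xi)$ of degree $d$. Put

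$$\Psi(\xi_0,\xi_1,\xi)=\xi_0+P^*(\xi_1,\xi),\qquad f(z)=\chi(\Psi(z\bmod p)).$$

The polynomial $R(t)=\Psi(z+t\sigma_v)$ has degree at most $d$, and $\mathsf{top}(R)=P^*(1,s_v)=a(v)$. Moreover, $\Psi(z+t\sigma_v+\alpha\mathbf e_0)=R(t)+\alpha$. Thus $W_f(v,z)=\mathsf{enc}(R)$, and (a) follows.

(b) Fix $f$ and $z$. For each $v$, at most one polynomial $R$ has its encoding at distance less than $p^2/12$ from $W_f(v,z)$. Color $v$ by $\mathsf{top}(R)$ if such an $R$ exists and $\mathsf{top}(R)\in\{0,1,2\}$, and by $0$ otherwise. If $W_f(e,z)$ is at distance less than $p^2/12$ from an accepted input, then the ends of $e$ receive different colors. Since at least $\delta_0|E|$ edges are monochromatic, (b) follows. □

The coloring in (b) may depend on $z$. For this reason, no low-degree test is needed.

#### 4.2.2. Reading the auxiliary variables

Apply Theorem 4.2 to $\Phi$ to obtain $Y$ and $C$. Since $p=O(\log^2n)$, both have size $(\log n)^{O(1)}$. Let $\ell=\lceil\sqrt{\log_2n}\,\rceil$. For an absolute constant $D$, we can then identify $Y$ with a subset of $\{1,\dots,\ell\}^D$.

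Let $\mathbf e_{j,i}$, for $1\le j\le D$ and $1\le i\le\ell$, be the unit vectors of $\mathbb Z^{D\ell}$. For $y=(y_1,\dots,y_D)\in Y$ and $J\subseteq\{1,\dots,D\}$, put $\rho(y,J)=\sum_{j\in J}\mathbf e_{j,y_j}$. We encode an assignment $b:Y\to\{0,1\}$ by the table

$$T_b(z')=\sum_{y\in Y}b(y)\prod_{j=1}^Dz'_{j,y_j}\ \bmod 2\qquad(z'\in\mathbb Z^{D\ell}).$$

For every $y\in Y$ and every $z'$, we have

$$\sum_JT_b\big(z'+\rho(y,J)\big)\equiv b(y)\pmod2. \tag{4}$$

Indeed, the coefficient of $b(y')$ on the left is $\prod_j\big(2z'_{j,y'_j}+[y'_j=y_j]\big)$, where the bracket is $1$ if the equality holds and $0$ otherwise. This product is odd exactly when $y'=y$.

Put $k=\mu+2+D\ell$, and write a point of $\mathbb Z^k$ as $Z=(z,z')$. Consider arbitrary tables $f:\mathbb Z^k\to\{0,1\}$ and $g_e:\mathbb Z^k\to\{0,1\}$, $e\in E$. For each $e$ and $Z$, they define an assignment to $X\cup Y$:

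- the variables in $X$ receive $W_{f(\cdot,z')}(e,z)$; and
- each $y\in Y$ receives $\sum_Jg_e\big(z,z'+\rho(y,J)\big)\bmod2$.

For $c\in C$, the *test* $(e,c,Z)$ passes if this assignment satisfies $c$. It reads at most $r'=r2^D$ entries of $f$ and at most $r'$ entries of $g_e$. Each entry is at $Z$ plus an offset that depends only on $(e,c)$ and lies in $\{0,\dots,p^2\}^k$. By adding unused accesses at offset zero, we assume that exactly $r'$ accesses are made to each of the two tables.

**Lemma 4.5.** *For a yes-instance, there are tables that pass all tests. For a no-instance, any tables and any $Z$, at least $\delta_0\gamma|E||C|$ tests with base point $Z$ fail.*

**Proof.** For a yes-instance, let $f(z,z')$ be the value at $z$ of the table in Lemma 4.4(a). For each $e$ and $z$, Theorem 4.2(a) gives an assignment $b$ to $Y$, and we put $g_e(z,\cdot)=T_b$. All tests pass by Eq. (4).

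For a no-instance, apply Lemma 4.4(b) to $f(\cdot,z')$ and $z$. Since $p^2/12=|X|/24$, Theorem 4.2(b) gives at least $\gamma|C|$ failing tests for each of at least $\delta_0|E|$ edges. □

### 4.3. Ordered systems of constraints

An *ordered system of width $w$* has a linearly ordered set of Boolean variables and at most $w$ families of constraints. Each family is linearly ordered and has at most $w$ *slots*. A slot is an increasing map from the whole family to the variables. Each constraint is an arbitrary predicate of the variables in its slots.

**Lemma 4.6.** *There are constants $w$ and $\delta_1>0$ such that it is NP-hard to distinguish satisfiable ordered systems of width $w$ from those in which every assignment violates at least a $\delta_1$ fraction of the constraints.*

**Proof.** Let $\Omega=E\times C$, and let

$$B_0=\{1,\dots,2kp^2\}^k,\qquad B=\{1,\dots,(2k+1)p^2\}^k.$$

A test with base point in $B_0$ reads only entries in $B$. We have $|B|/|B_0|=(1+\frac1{2k})^k<2$. Since $k=O(\log n/\log\log n)$ and $(2k+1)p^2=(\log n)^{O(1)}$, we also have $|B|=n^{O(1)}$.

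We introduce variables $f[\omega,Z]$ and $g[\omega,Z]$ for $(\omega,Z)\in\Omega\times B$. All $f$-variables precede all $g$-variables, and each kind is ordered by $(\omega,Z)$. Take the expanders of Theorem 4.3 on the ordered sets $\Omega$ and $C$. We impose the following constraints:

1. $f[\omega,Z]=f[\omega',Z]$, for each expander edge $\omega\omega'$ on $\Omega$ and each $Z\in B$;
2. $g[(e,c),Z]=g[(e,c'),Z]$, for each $e\in E$, each expander edge $cc'$ on $C$ and each $Z\in B$; and
3. the test $(e,c,Z)$, for each $\omega=(e,c)\in\Omega$ and $Z\in B_0$, with entries $f(Z')$ and $g_e(Z')$ replaced by $f[\omega,Z']$ and $g[\omega,Z']$.

The first two kinds form $q_0$ families each, one for each increasing map $m$ of the expander. The third kind forms one family with $2r'$ slots. Each family is indexed by a subset of $\Omega\times B$, and each slot sends $(\omega,Z)=((e,c),Z)$ to a variable indexed by one of

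$$(\omega,Z),\qquad(m(\omega),Z),\qquad((e,m(c)),Z),\qquad(\omega,Z+o(\omega)),$$

where $o(\omega)$ is an offset. All these maps are increasing. The system thus has constant width. It is constructed in polynomial time and has at most $(4q_0+2)|\Omega||B_0|$ constraints.

For a yes-instance, we satisfy the system by copying the tables of Lemma 4.5.

For a no-instance, consider an assignment that violates $N_1$ equalities and $N_2$ constraints of the third kind. For $Z\in B$, let $f(Z)$ be a majority value of $f[\omega,Z]$ over $\omega$, and let $g_e(Z)$ be a majority value of $g[(e,c),Z]$ over $c$. Extend these tables by zero outside $B$. By Theorem 4.3, at most $N_1/\beta$ variables differ from their majority values. Since slots are injective, each variable occurs in at most $r'$ constraints of the third kind. Hence the majority tables fail at most $N_2+r'N_1/\beta$ tests with base point in $B_0$. Lemma 4.5 gives

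$$N_2+r'N_1/\beta\ \ge\ \delta_0\gamma|\Omega||B_0|.$$

Therefore, $N_1+N_2$ is at least a constant fraction of the number of constraints. □

### 4.4. Proof of Lemma 3.1

Consider a system from Lemma 4.6 with $M$ constraints. The graph $H$ has a vertex $(c,\sigma)$ for each constraint $c$ and each assignment $\sigma$ of bits to its slots that satisfies $c$ and gives equal bits to equal variables. Two vertices are adjacent if they give different bits to a common variable.

The independence number of $H$ equals the maximum number of simultaneously satisfiable constraints, and $|V(H)|\le2^wM$. Put $\kappa=|V(H)|-M$. Then, the two cases of Lemma 4.6 give $\mathsf{vc}(H)=\kappa$ and $\mathsf{vc}(H)\ge\kappa+\delta_12^{-w}|V(H)|$, respectively.

It remains to give a layout. Order the vertices first by family, then by $\sigma$, and then by $c$. Fix two families, possibly equal, with bit strings $\sigma,\sigma'$ and slots $\pi,\pi'$, such that the bit of $\sigma$ at $\pi$ differs from the bit of $\sigma'$ at $\pi'$. Map $(c,\sigma)$ to $(c',\sigma')$ whenever both are vertices and $\pi(c)=\pi'(c')$. This partial map is increasing because $\pi$ and $\pi'$ are. There are at most $(w^22^w)^2$ such maps, and the pairs they list are exactly the edges of $H$. Removing repetitions gives the required layout. □

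## 5. Polytope version

We now replace the cube by an arbitrary polytope.

**Theorem 5.1.** *There is a constant $\varepsilon_0>0$ with the following property. Let $K$ be any fixed full-dimensional convex polytope with rational vertices, in dimension at least three. Then, unique coverage, set cover and maximum coverage on translates of $K$ are NP-hard to approximate within $1+\varepsilon_0$. This holds even if every point lies in at most two translates, every translate contains at most seven points, and the instance lies in a box whose size depends only on $K$.*

We may assume $K\subseteq\mathbb R^3$. In higher dimensions, we take a rational three-dimensional flat through an interior point of $K$, and use only points in the flat and translations parallel to it.

A general polytope has no pair of opposite octants, so we link its translates along edges instead of at corners.

### 5.1. Choosing four edges

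**Lemma 5.2.** *There are two nonparallel edges $e,e'$ of $K$ and a nonzero rational linear function $\theta$ that is maximized over $K$ on all of $e$ and minimized over $K$ on all of $e'$.*

**Proof.** The facet of $K-K$ with outer normal $\theta$ is $F-F'$, where $F$ and $F'$ are the faces of $K$ that maximize and minimize $\theta$. If neither is a vertex, then they contain nonparallel edges, because $F-F'$ is two-dimensional, and we are done.

Otherwise, every facet of $K-K$ has the form $F-a'$ or the form $a-F'$, with $a,a'$ vertices of $K$. Both forms occur, since $K-K$ is centrally symmetric. The adjacency graph of facets is connected, so some facet $F-a'$ shares an edge with some facet $a-F'$. However, if $x,y\in K$ and $x-y$ lies in both facets, then $y=a'$ and $x=a$. The two facets thus share at most one point, a contradiction. □

We call $\theta$ the *height*, and use the word *horizontal* accordingly. Let $\ell,\ell'$ be the outer normals, viewed as linear functions, of the two facets at an edge of $K$. A vector $w$ *grazes* this edge if $\ell(w)\ell'(w)<0$. In that case,

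$$z+\lambda w\notin K\quad\text{for every point } z\text{ of the edge and every }\lambda\ne0. \tag{5}$$

**Lemma 5.3.** *There are edges $g,g'$ of $K$, rational points $x,x',y,y'$ in the relative interiors of $e,e',g,g'$, respectively, rational vectors $u,v$, and a rational $\tau_0>0$ with the following properties. Put $s=x-x'$ and $t=y-y'$.*

(a) *The vector $u$ is horizontal, $v$ is parallel to $g$, and $u+\tau v$ grazes each of $e,e',g,g'$ whenever $0<\tau\le\tau_0$.*

(b) *The vectors $s,t$ are linearly independent. Among the translates $K+o$ with $o\in\mathbb Zs+\mathbb Zt$, only $K$ and $K+s$ contain $x$, and only $K$ and $K+t$ contain $y$.*

(c) *Some rational point $x_0$ in the relative interior of $e$ lies in none of these translates except $K$.*

**Proof.** Let $x,x'$ be the midpoints of $e,e'$. Choose a rational horizontal vector $u$ that is parallel to no nonhorizontal facet and satisfies two conditions:

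- if $e$ lies in a horizontal facet, then the outer normal of its other facet is negative on $u$; and
- if $e'$ lies in a horizontal facet, then the outer normal of its other facet is positive on $u$.

The conditions describe open half-planes bounded by the nonparallel directions of $e$ and $e'$, so they are compatible.

For any fixed $v$ with $\theta(v)>0$, the vector $u+\tau v$ grazes $e$ and $e'$ for all small $\tau>0$. For an edge in a horizontal facet, this follows from the two conditions. Otherwise, $\theta$ or $-\theta$ is a combination of the two normals at the edge with positive coefficients. Since $\theta(u)=0$ and neither normal vanishes on $u$, the vector $u$ itself grazes the edge, and so does every nearby vector.

Project $K$ orthogonally along $u$. As $u$ is parallel to neither $e$ nor $e'$, the resulting polygon has a top side and a bottom side, which contain the images of $x$ and $x'$ in their interiors. The four distances from these images to the ends of their sides are smaller than the maximum length of a horizontal chord. By continuity, some horizontal chord is longer than all four distances and has a rational height that is not the height of a vertex of $K$.

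Consider the cross-section of $K$ at this height. None of its sides is parallel to $u$. Hence its two supporting lines parallel to $u$ touch it in single vertices $y$ and $y'$. These points lie in the relative interiors of nonhorizontal edges $g$ and $g'$ of $K$, and $u$ grazes both edges. Let $v$ be a rational direction vector of $g$ with $\theta(v)>0$. Then (a) holds for a sufficiently small $\tau_0$.

For (b), note that $t$ is nonzero and horizontal, while $\theta(s)$ is the full height of $K$. Let $i,j$ be integers. If $x-is-jt\in K$, then comparing heights gives $i\in\{0,1\}$, so $x-jt$ or $x'-jt$ lies in $K$. The projection of $t$ has the length of the chosen chord, and hence $j=0$. If $y-is-jt\in K$, then comparing heights gives $i=0$. The line through $y$ and $y'$ meets $K$ exactly in the segment between them, and hence $j\in\{0,1\}$.

For (c), let $z$ be a rational direction vector of $e$. By (b), for small $|\lambda|$ the point $x+\lambda z$ can lie only in $K$ and $K+s$. It lies in $K+s$ exactly when $x'+\lambda z\in K$. Since $z$ is not parallel to $e'$, one of the two normals at $e'$ is nonzero on $z$. Thus, one choice of the sign of $\lambda$ gives a point outside $K+s$. □

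### 5.2. Proof of Theorem 5.1

By Lemmas 2.2 and 3.2, it suffices to represent $H^{(4)}$ within a bounded box, where $H$ has vertex set $\{1,\dots,n\}$ and a $2$-layout $m_1,m_2$.

Let $N=3n+1$, $\tau=\tau_0/N$ and $\lambda=c/N$, where $c>0$ is a sufficiently small rational constant. The constant $c$ and all constants in the $O$-notation depend only on $K$. For $\alpha,\beta\in\{1,\dots,N\}$, put

$$T(o;\alpha,\beta)=K+o+\lambda(\alpha u+\beta\tau v).$$

We represent vertex $i$ by $T(0;3i,3i)$. For an edge $\{i,m_1(i)\}$, let $a=3i+1$ and $b=3m_1(i)$. We represent its subdivision by the path

$$T(0;3i,3i),\quad T(0;a,a),\quad T(s;a,a),\quad T(s+t;a,a),\quad T(t;b,a),\quad T(0;b,b). \tag{6}$$

For an edge $\{i,m_2(i)\}$, we use the same path with $a=3i-1$ and $b=3m_2(i)$, and with $s,t$ replaced by $-s,-t$.

We call the translates with a common value of $o$ a *bundle*. There are at most seven bundles, and each member of the bundle at $o$ is displaced by $O(c)$ from $K+o$. Since $m_1$ and $m_2$ are increasing, two distinct members of a bundle satisfy $(\alpha-\alpha')(\beta-\beta')>0$. They therefore differ by a nonzero multiple of $u+\tau'v$ for some $\tau'\in(0,\tau_0]$. Lemma 5.3(a) and Eq. (5) give the following property.

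> $(*)$ A point on the copy of $e$, $e'$, $g$ or $g'$ in one member of a bundle lies in no other member of that bundle.

We now construct the points of the representation.

**Case 1: an edge between $T(o;\alpha,\beta)$ and $T(o+s;\alpha',\beta)$.**

The nonparallel horizontal segments $e$ and $e'+s$ cross at $x$, which is interior to both. Apart from $s$, the two translates differ by the horizontal vector $\lambda(\alpha'-\alpha)u$, of length $O(c)$. Hence the copy of $e$ in the first still crosses the copy of $e'$ in the second, within distance $O(c)$ of $o+x$. We take this crossing as the edge point.

**Case 2: an edge between $T(o;\alpha,\beta)$ and $T(o+t;\alpha,\beta')$.**

Apart from $t$, these translates differ by a vector of length $O(c)$ parallel to $g$. Hence the copy of $y'$ in the second lies on the copy of $g$ in the first, within distance $O(c)$ of $o+y$. We take it as the edge point.

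In both cases, $(*)$ excludes all other members of the two bundles. Lemma 5.3(b) excludes the other bundles when $c$ is small. These cases cover the last four edges of every path (6), for both $m_1$ and $m_2$.

**Case 3: an edge between $T(0;\alpha_0,\alpha_0)$ and $T(0;\alpha_0+1,\alpha_0+1)$.**

This is the first edge of a path (6). Put $w=u+\tau v$, so that the members of the bundle at $0$ have the form $K+\lambda\alpha w$. Name the normals at $e$ so that $\ell(w)>0>\ell'(w)$. Let $z$ be the vector orthogonal to $e$ with

$$\ell(z)=\alpha_0\,\ell(w),\qquad \ell'(z)=(\alpha_0+1)\,\ell'(w).$$

Then $\|\lambda z\|=O(c)$. Near $x_0$, the polytope $K$ is defined by the two facet inequalities at $e$. Thus, for small $c$, the point $x_0+\lambda z$ lies in $K+\lambda\alpha w$ exactly when $\ell(z-\alpha w)\le0$ and $\ell'(z-\alpha w)\le0$, that is, when $\alpha_0\le\alpha\le\alpha_0+1$. By Lemma 5.3(c), it lies in no member of another bundle. We take it as the edge point.

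Finally, the copy of $x_0$ in each translate is a private point, by $(*)$ and Lemma 5.3(c). All coordinates are rational and computable in polynomial time, and the construction lies in a box depending only on $K$. The ratio given by Lemma 2.2 does not depend on $K$. □

## 6. Conclusion

The approximation scheme of Ito et al. [18] stops at dimension two unless P = NP. In dimension three, hardness already occurs among small perturbations of one unit cube, and it occurs within a bounded region for translates of every rational convex polytope with nonempty interior. The same constructions show that the constant-factor approximations for set cover in [11, 19] cannot be improved to approximation schemes for these shapes.

Our constant $\varepsilon_0$ is very small, since it inherits the constants of Theorems 4.1–4.3. We have not determined the best approximation ratio for any of the three problems, and we give no constant-factor algorithm for unique coverage on unit cubes. The proof of Theorem 5.1 also relies on edges. We leave open whether the theorem extends to every suitably described convex body in $\mathbb R^3$.
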